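\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{subsection}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\diag}{diag}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Rank reversals in single-score admissions markets\\ with mixed logit preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When all schools rank students by one score and all students share one multinomial logit choice model, Kapur (2021) showed that the equilibrium cutoffs are ordered by the ratio of preferability to capacity and have a closed form. This article determines how far that result extends when students belong to several groups, each with its own logit weights. I count how often the order of two cutoffs can reverse as the capacity of a third school grows. With $n$ schools, the maximum is $0$ for one group, exactly $n-2$ for two groups, and $2^{\Theta(n)}$ for every fixed number of groups from three on. Exponential growth persists when the weights of three groups agree to within a factor of $1+\delta$, for any fixed $\delta\in(0,1]$. Once $n$ exceeds a constant multiple of $\delta^{-2}$, the logarithm of the maximum lies between constant multiples of $\delta^2n$ and $\delta^2n\log^2(2/\delta)$. Computation has the same threshold: the equilibrium with two groups can be found in NC, whereas with three such similar groups, comparing two cutoffs is P-complete. The lower bounds concern exact cutoffs, and the examples involve exponentially small gaps between them.
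\end{abstract}

\tableofcontents

\section{Introduction}
In many admissions markets, a single examination or lottery orders all of the applicants. The outcome is then summarized by one cutoff per school, and it is natural to read the order of the cutoffs as a ranking of the schools. Can this ranking be determined from a simple formula? Can a third school change the relative position of two others, and if so, how many times?

Kapur (2021, Theorem 8) gives clean answers in the nonatomic model of Azevedo and Leshno (2016), under the assumption that students choose by multinomial logit (MNL) with common weights $\gamma_c$. The cutoffs are sorted by the ratios $\gamma_c/q_c$ of weight to capacity. Hence no third school can reverse the order of two others, the equilibrium has a closed form, and an improvement in one school's quality never raises another's cutoff. Kapur names the mixed MNL model as a natural extension (\S4.1 of that article). With a single score, mixing does not increase the number of consideration sets, so one might expect some version of these conclusions to survive, particularly if there are few groups and their tastes are close.

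Two bodies of earlier work bear on this question. The first concerns \emph{assignment by a common priority}. In a large market, such an assignment is generated by the simultaneous eating procedure of Bogomolnaia and Moulin (2001); see Che and Kojima (2010). Allman, Ashlagi, and Nikzad (2023) use MNL and nested MNL preferences to compare a common lottery with independent ones. I take the eating description of the equilibrium from this literature. It gives a polynomial-time algorithm, but no bound on how intricate the dependence on the parameters can be.

The second concerns the \emph{complexity of sequential procedures}. Finite stable marriage is complete for comparator circuits (Mayr and Subramanian 1992), and the lexicographically first blocking flow in a three-layer network, a greedy assignment of divisible demands, is P-complete (Cheriyan and Maheshwari 1989). Solution paths with exponentially many pieces are known for minimum-cost flows (Zadeh 1973) and the lasso (Mairal and Yu 2012). These constructions use an unbounded number of differently connected agents or variables. In fixed dimension, piecewise linear maps of the plane can simulate computation (Koiran, Cosnard, and Garzon 1994), and reachability for piecewise constant vector fields is decidable in two dimensions but not in three (Asarin, Maler, and Pnueli 1995). The threshold found here echoes that one. The difficulty is that an admissions market does not let us design the vector field region by region. Each school contributes one plane, which is crossed once and alters the velocity everywhere beyond it, and similar tastes confine all velocities to a narrow cone.

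This article finds the point at which Kapur's structure breaks down. The table lists the results for $n$ schools. Its last row holds for $0<\delta\le1$ and $n$ at least a constant multiple of $\delta^{-2}$, with $\delta$ fixed in the last column.
\begin{center}
\small
\begin{tabular}{lll}
\textbf{Groups} & \textbf{Most reversals of one pair} & \textbf{Exact equilibrium}\\ \hline
$1$ (Kapur 2021) & $0$ & closed form\\
$2$ & $n-2$ & in NC\\
any fixed $k\ge3$ & $2^{\Theta(n)}$ & P-complete\\
$3$, within a factor $1+\delta$ & $2^{\Omega(\delta^2n)}$ to $2^{O(\delta^2n\log^2(2/\delta))}$ & P-complete
\end{tabular}
\end{center}
Here NC is the class of problems solvable in polylogarithmic time on polynomially many processors. The same examples show that the effect of one school's quality on another's cutoff can change sign exponentially often, and that no shallow arithmetic formula gives the cutoffs. I know of no earlier bounds of these kinds for a bounded number of logit groups.

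\subsection{Organization}
The first main section (\S\ref{sec:model}) describes the equilibrium as a polygonal path in $\mathbb R^k$ and settles the case of two groups. The second (\S\ref{sec:three}) shows that with three groups, pairs of schools bend this path in a way that can be programmed. It derives the lower bounds from that construction and then proves the upper bounds. Constants implied by $O$, $\Omega$, and $\Theta$ are absolute unless a parameter is said to be fixed.

\section{Single-score markets with several groups}\label{sec:model}
This section defines the model, records two standard facts about its equilibrium, and analyzes markets with two groups.

\subsection{Model description}
\begin{definition}
A \emph{market} has $n$ schools with capacities $q_c\in(0,\infty)$ and $k$ groups of students with masses $m_j>0$ that sum to one. Scores are uniform on $[0,1]$ within each group. Group $j$ gives school $c$ a weight $\gamma_{jc}>0$. A member of group $j$ who is admitted to the set $S$ chooses $c\in S$ with probability $\gamma_{jc}/\sum_{d\in S}\gamma_{jd}$, whatever her score. The market is \emph{$\delta$-similar} if $\gamma_{jc}\le(1+\delta)\gamma_{j'c}$ for all $j,j',c$.
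\end{definition}
At cutoffs $p\in[0,1]^n$, the demand for $c$ is
\[
D_c(p)=\int_{p_c}^1\sum_{j=1}^k\frac{m_j\gamma_{jc}}{\sum_{d:\,p_d\le\theta}\gamma_{jd}}\,d\theta .
\]
The vector $p$ is an \emph{equilibrium} if $D_c(p)\le q_c$ for every $c$, with equality when $p_c>0$. To raise the \emph{quality} of a school is to multiply all $k$ of its weights by the same factor.

\subsection{The filling path}
Let the students choose in descending order of score, with time $t$ measuring the mass that has chosen. For $x\in\mathbb R^k$, put
\[
e_c(x)=\sum_j m_j\gamma_{jc}x_j,\qquad H_c=\{x:e_c(x)=q_c\}.
\]
Call $c$ \emph{open} at $x$ if $e_c(x)<q_c$. The \emph{filling path} starts at $x(0)=0$ and obeys
\[
\dot x_j=1/V_j,\qquad V_j=\sum_{c\text{ open}}\gamma_{jc}.
\]
While $c$ is open, $e_c(x(t))$ is its enrollment so far. It \emph{closes} at the time $t_c$ when the path reaches $H_c$. I continue the path past $t=1$ if necessary. Open schools fill at a total rate of one, so the last closes at time $\sum_cq_c$.

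\begin{lemma}\label{lem:path}
The unique equilibrium is $p_c=(1-t_c)^+$.
\end{lemma}
\begin{proof}
Given any $p$, put $s_c=1-p_c$, and let $\tilde x$ be the path obtained by treating each $c$ as open until time $s_c$. Then $D_c(p)=e_c(\tilde x(s_c))$. If $s_c=\min\{1,t_c\}$ for all $c$, then $\tilde x=x$ up to time $\max_cs_c$, and the equilibrium conditions hold. Conversely, in an equilibrium, $e_c(\tilde x(t))<q_c$ for $t<s_c$, and $e_c(\tilde x(s_c))=q_c$ if $s_c<1$. Thus $\tilde x$ obeys the rule that defines $x$, and $s_c=\min\{1,t_c\}$.
\end{proof}

\begin{lemma}\label{lem:cones}
Fix the masses and weights. For each permutation $\pi$, the capacity vectors under which the schools close in the order $\pi$, ties allowed, form a convex set on which $(t_c)$ is linear in $q$. The closing times are continuous in $q$, and ties occur only on finitely many hyperplanes. For rational data, the equilibrium can be computed in polynomial time.
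\end{lemma}
\begin{proof}
The schools close in the order $\pi$, with $\Delta_l$ units of time between the $(l-1)$th and $l$th closings, exactly when $\Delta\ge0$ and
\begin{equation}\label{eq:tri}
q_{\pi(i)}=\sum_{l\le i}\Delta_l\sum_j\frac{m_j\gamma_{j\pi(i)}}{\sum_{r\ge l}\gamma_{j\pi(r)}},\qquad i=1,\dots,n.
\end{equation}
This system is triangular with positive diagonal. So the finitely many relatively closed convex sets $\{q:\Delta\ge0\}$ cover the positive orthant, and a tie requires some $\Delta_l=0$. Following the path one closing at a time takes $n$ steps. Each $\Delta_l$ has polynomial bit length because it solves a leading block of \eqref{eq:tri}.
\end{proof}

Scaling all capacities scales all closing times. We may therefore build examples at any scale and then shrink them until $\sum_cq_c<1$, so that $p_c=1-t_c$.

\subsection{Rank reversals}
\begin{definition}
Let $a,b,c$ be distinct schools. A market has $r$ \emph{reversals} if there are capacities $q_c^0<\dots<q_c^r$ for $c$ at which $p_a-p_b$ is nonzero and alternates in sign, all other data being fixed. Let $R_k(n)$ be the largest number of reversals with $k$ groups and $n$ schools, and $R_k(n,\delta)$ the largest among $\delta$-similar markets.
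\end{definition}
Since $p_a>p_b$ implies $t_a<t_b$, it suffices for upper bounds to study closing times.

With one group, $x$ is a scalar and $c$ closes at $x=q_c/\gamma_c$. Thus $R_1(n)=0$, and Kapur's closed form can be written as
\begin{equation}\label{eq:closed}
p_c=\Bigl(1-\sum_d\min\{q_d,\ \gamma_dq_c/\gamma_c\}\Bigr)^+ .
\end{equation}

For a numerical example of a reversal, take two groups of equal mass. Give $a$, $b$, and $c$ the weights $(2,1)$, $(1,2)$, and $(9,1)$, and let $q_a=0.16$ and $q_b=0.17$. At $q_c=0.03$ we have $(p_a,p_b)=(0.645,0.640)$, while at $q_c=0.09$ we have $(p_a,p_b)=(0.580,0.585)$.

\subsection{Markets with two groups}
With two groups, the filling path lies in a plane, where trajectories cannot pass one another. This limits both the number of reversals and the difficulty of computation.

\begin{theorem}\label{thm:two}
For every $n\ge3$, $R_2(n)=n-2$.
\end{theorem}
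\begin{proof}
If the lines $H_a$ and $H_b$ are parallel or equal, the order of $a$ and $b$ never changes. Otherwise let $z$ be their intersection and $Q$ the wedge in $\mathbb R^2$ where both schools are open. Define two velocity fields on $Q$, one treating $c$ as always open and the other as always closed. Both have positive components and cross every line $H_d$ transversally, so their trajectories are unique forward and backward.

Let $X$ be the trajectory of the first field from the origin to the boundary of $Q$. Let $Y$ be the trajectory of the second field that ends at $z$, extended backward indefinitely. The filling path follows $X$ until $c$ closes and then switches to the second field. If $c$ is still open when $X$ ends, regard the endpoint as the switching point. The curve $Y$ divides $Q$ into two parts, one bordering $H_a$ and the other $H_b$. Hence the side of $Y$ on which the switch occurs decides which school closes first, and a switch on $Y$ gives a tie.

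The switching point advances along $X$ as $q_c$ grows. So $r$ reversals give $r$ successive common points of $X$ and $Y$, with the two curves not coinciding between any consecutive pair. Some line $H_d$ with $d\notin\{a,b,c\}$ must strictly separate each such pair, since otherwise both curves would be straight between them. As $X$ crosses each line at most once, $r-1\le n-3$.

To attain the bound, let $N=n-2$ and take equal masses. Put $z^0=(1,2)$, and obtain $z^i$ from $z^{i-1}$ by adding $(4,2)$ for odd $i$ and $(2,4)$ for even $i$. Put $V^i=4^{-i}(1,2)$ for odd $i$ and $V^i=4^{-i}(2,1)$ for even $i$. For $1\le i<N$, create a school with the positive weight vector $V^i-V^{i+1}$ whose line passes through $z^i$. Give $a$ and $b$ nonproportional weight vectors that sum to $V^N$, with lines through $z^N$. Then $Y$ passes through $z^0,\dots,z^N$ and crosses the diagonal at $(3i,3i)$ for $i=1,\dots,N$. The points $(3i+\frac12,3i+\frac12)$, $i=0,\dots,N$, lie in $Q$ on alternate sides of $Y$. Finally, give $c$ the weights $(G,G)$. As $G\to\infty$, $X$ converges to the diagonal, so for large $G$ there are $N$ reversals.
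\end{proof}

\begin{theorem}\label{thm:nc}
The exact equilibrium of a market with two groups and rational data can be computed in NC.
\end{theorem}
\begin{proof}
Extend the velocity field to the whole plane, using $(1,1)$ where no school is open. All schools have closed by the time $x_1$ reaches $\bar x=\max_cq_c/(m_1\gamma_{1c})$. Cut the region $0\le x_1\le\bar x$ into $O(n^2)$ vertical strips at the intersection points of the lines $H_c$.

Inside a strip the lines have a fixed vertical order, and a trajectory crosses a consecutive run of them. The map from entry height to exit height is an increasing piecewise linear bijection of $\mathbb R$. It has at most $2n$ breakpoints, which occur when the entry or exit point lies on a line. The affine piece for each run is a composition of at most $n+1$ explicit affine maps, so all the strip maps can be computed in NC.

To compose two increasing piecewise linear bijections, pull back the breakpoints of the second through the first and sort. This is in NC, and the numbers of breakpoints at most add. A parallel prefix computation therefore gives the height of the filling path at every strip boundary. Bit lengths remain polynomial, since each affine piece is a composition of polynomially many of the explicit maps. These heights determine a closing order, and solving \eqref{eq:tri}, again in NC, gives the cutoffs.
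\end{proof}

\section{Markets with three similar groups}\label{sec:three}
This section first builds markets from pairs of schools, each of which applies a small nonlinear map to the position of the filling path. Compositions of these maps give exponentially many reversals and simulate Boolean circuits. The last two subsections bound the number of reversals from above.

Through \S\ref{sec:hard}, there are three groups of mass $1/3$. Fix $\delta\in(0,1]$ and a rational $\varepsilon\in[\delta/4,\delta/2]$.

\subsection{The effect of a pair of schools}
Write $\one=(1,1,1)$, and let $u_1,u_2,u_3$ be the unit vectors. When $V_1=V_2=V_3$, the filling path moves parallel to $\one$, so its class in the plane $E=\mathbb R^3/\mathbb R\one$ is constant. Let $\xi_i(x)$ be $x_i$ minus the mean of the other two coordinates. This is a linear function on $E$.

A \emph{pair with axis $i$} consists of a first school with weights $2\cdot\one+\varepsilon u_i$ and a second with weights $\one-\varepsilon u_i$, up to a common positive factor. Both are $\delta$-similar, and their weights sum to $3\cdot\one$. Put
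\[
A=\frac{2+\varepsilon}{6+\varepsilon},\qquad B=\frac{1-\varepsilon}{3-\varepsilon},\qquad
\sigma=\varepsilon(A-B)=\frac{6\varepsilon^2}{(6+\varepsilon)(3-\varepsilon)}\in\Bigl[\frac{\varepsilon^2}3,\frac{\varepsilon^2}2\Bigr],
\]
and for $\rho\ge0$,
\begin{equation}\label{eq:lambda}
\lambda_+(\rho)=1+\frac{\sigma}{\rho+1-(1-B)\varepsilon},\qquad
\lambda_-(\rho)=1+\frac{\sigma}{\rho+2+(1-A)\varepsilon}.
\end{equation}

\begin{lemma}\label{lem:pair}
Suppose that the planes of a pair with axis $i$ both pass through $z$. Suppose also that the other open schools have total weight $\rho\one$, in the units above, and stay open until the pair has closed. Let $\xi=\xi_i(x-z)$ on the incoming path. The first school closes strictly earlier if $\xi>0$, the second does if $\xi<0$, and they tie if $\xi=0$. If $\rho>0$, the path leaves parallel to $\one$, and its class in $E$ has moved by $(\lambda_+(\rho)-1)\xi u_i$ if $\xi\ge0$ and by $(\lambda_-(\rho)-1)\xi u_i$ if $\xi\le0$.
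\end{lemma}
\begin{proof}
The two coordinates other than $i$ always grow at the same rate, so the displacement in $E$ is a multiple of $u_i$. Let $y$ be the mean of those two coordinates of $x-z$. The planes are $y+A\xi=0$ and $y+B\xi=0$. Since $A>B$, the claim about the order follows.

Let $\xi'$ be the outgoing value of $\xi$. If $\xi>0$, then between the two closings, $d\xi/dy$ equals
\begin{equation}\label{eq:kappa}
\kappa=\frac{\rho+1}{\rho+1-\varepsilon}-1=\frac{\varepsilon}{\rho+1-\varepsilon}.
\end{equation}
Hence $\xi'-\xi=\kappa(A\xi-B\xi')$, and $\xi'/\xi=(1+A\kappa)/(1+B\kappa)=\lambda_+(\rho)$. If $\xi<0$, the slope is $\kappa'=-\varepsilon/(\rho+2+\varepsilon)$. Then $\xi'-\xi=\kappa'(B\xi-A\xi')$, and $\xi'/\xi=(1+B\kappa')/(1+A\kappa')=\lambda_-(\rho)$.
\end{proof}

Call the resulting map of $E$ the \emph{bend} with axis $i$, parameter $\rho$, and offset $o=\xi_i(z)$. The related linear map
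\[
\mathsf S_i(\lambda):x\mapsto x+(\lambda-1)\xi_i(x)u_i
\]
is a \emph{stretch}. A \emph{homothety} is a map $x\mapsto\mu x+w$ with $\mu>0$.

\begin{definition}
A map of $E$ has \emph{cost} at most $N$ if it is a composition of any number of homotheties and at most $N$ other maps, each a bend with parameter $\rho\in[1,6]$ or a stretch $\mathsf S_i(\lambda_+(\rho))$ with $\rho\in[1,6]$. All parameters must be rational.
\end{definition}

\subsection{Maps of low cost}
Every bend expands, and only along one of three directions. Nevertheless, bends can be combined to produce contractions, rotations, and folds. Use the coordinates $\xi=\xi_1(x)$ and $\eta=(x_2-x_3)/2$ on $E$.

\begin{lemma}\label{lem:maps}
Let $\nu\ge1$, and let $\mu\in[2^{-\nu},1]$ be rational. Let $g:\mathbb R\to\mathbb R$ be continuous and piecewise linear, with rational data, at most twenty pieces, and integer slopes of absolute value at most $2^\nu$. Then
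\[
F_{g,\mu}(\xi,\eta)=\bigl(g(\xi)-\mu\eta,\ \xi\bigr)
\]
has cost $O(\varepsilon^{-2}\nu)$.
\end{lemma}
\begin{proof}
\emph{Stretches.} Write $\lambda_+(\rho)=1+\sigma/(\rho+r)$, where $\frac12<r<1$. Every rational number between $\lambda_+(6)$ and $\lambda_+(1)$ is $\lambda_+(\rho)$ for a rational $\rho\in[1,6]$. Also $\lambda_+(6)\ge1+\varepsilon^2/21$, and
\[
\lambda_+(6)^2\le1+\frac{3\sigma}{6+r}\le\lambda_+(1).
\]
A rational $\lambda\ge2$ is thus a power of $\lambda_+(6)$ times one more factor $\lambda_+(\rho)$. Stretches with the same axis multiply, so $\mathsf S_i(\lambda)$ has cost $O(\varepsilon^{-2}\log\lambda)$.

\emph{Linear maps.} In our coordinates, $\mathsf S_1(\lambda)=\diag(\lambda,1)$ and
\[
\mathsf S_2(1+4v)=\begin{bmatrix}1+v&-3v\\-v&1+3v\end{bmatrix},\qquad
\mathsf S_3(1+4v)=\begin{bmatrix}1+v&3v\\v&1+3v\end{bmatrix}.
\]
Multiplying out gives
\begin{gather*}
\mathsf S_3(5)\mathsf S_1(2)\mathsf S_2(5)=\begin{bmatrix}5&0\\0&10\end{bmatrix},\\
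\mathsf S_3(13)\mathsf S_1(3)\mathsf S_2(5)=\begin{bmatrix}15&0\\8&13\end{bmatrix},\qquad
\mathsf S_3(5)\mathsf S_1(3)\mathsf S_2(13)=\begin{bmatrix}15&-24\\0&13\end{bmatrix}.
\end{gather*}
Positive scalars are free, so the first identity shows that $\diag(\frac12,1)$ has cost $O(\varepsilon^{-2})$. Consequently a positive rational $\diag(\lambda,\lambda')$ has cost $O(\varepsilon^{-2}(1+|\log(\lambda/\lambda')|))$. Define
\[
\mathsf L_v=\begin{bmatrix}1&0\\v&1\end{bmatrix},\qquad
\mathsf U=\begin{bmatrix}1&-1\\0&1\end{bmatrix},\qquad
\mathsf J=\mathsf L_1\mathsf U\mathsf L_1=\begin{bmatrix}0&-1\\1&0\end{bmatrix}.
\]
Multiplying the other two identities on both sides by positive diagonal matrices gives $\mathsf L_1$ and $\mathsf U$ at cost $O(\varepsilon^{-2})$. We then obtain $\mathsf J$, $-I=\mathsf J^2$, and $\mathsf L_{-1}=\mathsf U\mathsf L_1\mathsf J^3$ at the same order of cost. By diagonal conjugation, $\mathsf L_v$ has cost $O(\varepsilon^{-2}(1+|\log|v||))$ for rational $v\ne0$.

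\emph{Folds.} By \eqref{eq:lambda}, $\lambda_+(1)/\lambda_-(1)$ is $1+\Theta(\varepsilon^2)$ and is less than $3/2$. So its $l$th power $\omega$ lies in $[2,3]$ for some $l=O(\varepsilon^{-2})$, and $\lambda_-(1)^l=O(1)$. Apply the bend with axis $1$, parameter $1$, and offset $0$ a total of $l$ times, and then apply $\diag(\lambda_-(1)^{-l},1)$. The result is
\[
\mathsf K(\xi,\eta)=(\xi+(\omega-1)\xi^+,\ \eta).
\]
Both $\mathsf K$ and $\mathsf K^{-1}=\diag(\omega^{-1},1)\circ(-I)\circ\mathsf K\circ(-I)$ have cost $O(\varepsilon^{-2})$, and
\[
\mathsf K^{-1}\circ\mathsf L_v\circ\mathsf K\circ\mathsf L_{-v}:\ (\xi,\eta)\mapsto(\xi,\ \eta+v(\omega-1)\xi^+).
\]
The function $-g$ is an affine function plus fewer than twenty integer multiples of translates of $\xi^+$. Hence $(\xi,\eta)\mapsto(\xi,\eta-g(\xi))$ has cost $O(\varepsilon^{-2}\nu)$. Preceding it by $\diag(1,\mu)$ and following it by $\mathsf J$ gives $F_{g,\mu}$.
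\end{proof}

\subsection{Assembling a market}
\begin{lemma}\label{lem:assemble}
Let $F$ have cost at most $N$, and let $\bar s>0$ be rational. There is a $\delta$-similar market with three groups of equal mass and at most $2N+4$ schools, including distinct schools $a,b,c,c'$, together with an increasing affine function $q_c(s)$, such that the following hold.
\begin{enumerate}
\item For each $s\in[0,\bar s]$, at capacity $q_c(s)$, the sign of $p_a-p_b$ is the sign of $\xi(F(s,0))$. The total capacity is less than one, all capacities are within a factor of $8$ of one another, and $a$ and $b$ close last.
\item For any $s^0<\dots<s^r$ in $[0,\bar s]$, the same sequence of signs occurs, with $a$ and $b$ again closing last, at some increasing sequence of qualities of $c'$ when $q_c=q_c(0)$.
\end{enumerate}
\end{lemma}
\begin{proof}
On a bounded set, the stretch $\mathsf S_i(\lambda_+(\rho))$ agrees with a bend of sufficiently negative offset followed by a translation. Also, a homothety followed by a bend equals a bend with a different offset followed by the same homothety. So on the segment $[0,\bar s]\times\{0\}$, the map $F$ agrees with a sequence of bends followed by one homothety. Decreasing $N$ if necessary, call these bends $F_1,\dots,F_N$. For some $o_{N+1}$, the sign of $\xi(F(s,0))$ is that of $\xi(F_N\circ\dots\circ F_1(s,0))-o_{N+1}$.

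Create pairs $0,\dots,N+1$. For $1\le\ell\le N$, pair $\ell$ has the axis $i_\ell$, parameter $\rho_\ell$, and offset $o_\ell$ of $F_\ell$. Pair $0$ has axis $1$ and $\rho_0=1$, and its first and second schools are $c'$ and $c$. Pair $N+1$ has axis $1$ and $\rho_{N+1}=0$, and its schools are $a$ and $b$. Put $W_0=1$ and $W_{\ell+1}=W_\ell\rho_\ell/(3+\rho_\ell)$, and multiply the weights of pair $\ell$ by $W_\ell/(3+\rho_\ell)$. In the units of pair $\ell$, the later pairs then have total weight $\rho_\ell\one$.

Let $T$ be large. For $\ell\ge1$, choose the capacities of pair $\ell$ so that both planes pass through $z_\ell=(T/W_\ell)\one+o_\ell u_{i_\ell}$. Let the plane of $c'$ pass through $T\one$. Let that of $c$ pass through $(T+s(1+B\kappa)/\kappa)\one$, where $\kappa$ is given by \eqref{eq:kappa} with $\rho=1$. This defines $q_c(s)$.

Suppose for the moment that the pairs close in succession. The path meets the plane of $c'$ at $T\one$ and continues with $d\xi/dy=\kappa$, so it leaves pair $0$ with $(\xi,\eta)=(s,0)$. By Lemma \ref{lem:pair}, pair $\ell$ applies $F_\ell$, and the last pair tests the required sign.

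In this calculation, the closing points of pair $\ell$ and the points defining its planes lie within some distance $\Lambda\ge\bar s$ of $(T/W_\ell)\one$ in the maximum norm, where $\Lambda$ does not depend on $T$, $\ell$, or $s$. Take $T\ge100\Lambda$. Since $1/W_{\ell+1}\ge\frac32(1/W_\ell)$, all of the points belonging to one pair are smaller in every coordinate than all of those belonging to a later pair. So the pairs do close in succession. Each capacity is within one percent of $T(6+\varepsilon)/(9+3\rho_\ell)$ or $T(3-\varepsilon)/(9+3\rho_\ell)$. The largest ratio is thus at most $7.8\cdot1.01/0.99<8$. Scaling the capacities proves the first statement.

For the second, work at the original scale with $s=0$, and multiply the weights of $c'$ by $\chi\ge1$. Provisionally hold the later pairs open. While $c$ and $c'$ are both open, $V_2=V_3\le V_1\le\chi V_2$, so $x_1\le x_2=x_3\le\chi x_1$. The filled fraction of $c'$ is at least $\chi x_1/T$, and that of $c$ is at most $x_2/T$. Hence $c'$ closes no later than $c$, and the path leaves pair $0$ on the plane of $c$ with $\eta=0$.

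Its outgoing $\xi$ is continuous in $\chi$ and is zero at $\chi=1$. As $\chi\to\infty$, the closing point of $c'$ tends to the origin, so $\xi$ tends to $\kappa T/(1+B\kappa)>\bar s$. It therefore takes the values $s^0,\dots,s^r$ at increasing values of $\chi$. At those values, the exit point is within $\bar s$ of $T\one$. The later pairs are then indeed open, and the rest of the argument is unchanged.
\end{proof}

\subsection{Exponentially many reversals}
\begin{theorem}\label{thm:lower}
There is an absolute constant $n_0$ such that for $0<\delta\le1$ and $n\ge n_0/\delta^2$,
\[
R_3(n,\delta)\ge2^{\Omega(\delta^2n)}.
\]
The examples have groups of equal mass. In them, raising the quality of one school with all capacities fixed also reverses the order of $p_a$ and $p_b$ this many times, and makes $p_a$ alternately rise and fall this many times.
\end{theorem}
\begin{proof}
Let $F(\xi,\eta)=(4|\xi|-2-\eta,\ \xi)$, a map of the type introduced by Lozi (1978). By Lemma \ref{lem:maps} it has cost $O(\delta^{-2})$.

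Say that a curve \emph{traverses} the square $[-1,1]^2$ if it stays in the square and joins the sides $\xi=-1$ and $\xi=1$. Under $F$, the endpoints of such a curve go to points with $\xi\ge1$, a point with $\xi=0$ goes to a point with $\xi\le-1$, and the whole image has $|\eta|\le1$. So the image contains two subcurves, with parameter intervals whose interiors are disjoint, that traverse the square. By induction, $s\mapsto F^M(s-1,0)$ on $[0,2]$ contains $2^M$ such subcurves, and its first coordinate changes sign at least $2^M$ times.

Lemma \ref{lem:assemble} turns this curve into a market with $O(M\delta^{-2})$ schools and $2^M$ reversals, in either capacity or quality. We can take $M=\Omega(\delta^2n)$ without exceeding $n$ schools. To reach exactly $n$, repeatedly replace a school other than $a,b,c,c'$ by two copies with half of its weights and capacity. This leaves the filling path unchanged.

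Finally, $a$ and $b$ close last. So $p_a=1-\sum_dq_d$ when $p_a<p_b$, and $p_a$ is larger than this when $p_a>p_b$. As quality varies, $\sum_dq_d$ is constant, which proves the last claim.
\end{proof}

Formula \eqref{eq:closed} is nonincreasing in every other school's weight and can be evaluated in depth $O(\log n)$. Theorem \ref{thm:lower} shows that the first property fails with three groups. The second fails too, by a simple case of the piece-counting method of Mulmuley (1999).

\begin{corollary}\label{cor:depth}
In the markets of Theorem \ref{thm:lower}, any circuit with real constants and two-input gates $+,-,\times,\div,\min,\max$ that computes $p_a-p_b$ from $q_c$ throughout the range $q_c(s)$, without dividing by zero, has depth $\Omega(\delta\sqrt n)$.
\end{corollary}
\begin{proof}
A circuit of depth $D$ has at most $2^D$ gates. Divide the range into points and open intervals on which every gate of depth less than $l$ is a rational function of degree at most $2^{l-1}$. On each interval, a $\min$ or $\max$ gate of depth $l$ switches at most $2^l$ times. Passing to the next depth therefore multiplies the number of pieces by $2^{O(D)}$. The output changes sign at most $2^{O(D^2)}$ times, so $D^2=\Omega(\delta^2n)$.
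\end{proof}

\subsection{Hardness of comparing cutoffs}\label{sec:hard}
The pattern of reversals can be made to follow any Boolean circuit.

\begin{theorem}\label{thm:hard}
Fix $\delta\in(0,1]$. From a Boolean circuit $\Phi$ with $v$ inputs, one can construct in NC a rational $\delta$-similar market with three groups of equal mass, and an increasing affine function $q_c(s)$, such that for every integer $0\le s<2^v$, at capacity $q_c(s)$,
\[
p_a>p_b\ \text{ if }\Phi(s)=1,\qquad p_a<p_b\ \text{ if }\Phi(s)=0 .
\]
Consequently, for such markets, even when all capacities are within a factor of $8$:
\begin{enumerate}
\item Deciding whether $p_a>p_b$ is P-complete under NC reductions.
\item Deciding whether $p_a>p_b$ for some $q_c$ in a given arithmetic progression, whose length is written in binary, is NP-complete.
\end{enumerate}
\end{theorem}
\begin{proof}
Store the wires of $\Phi$ in a word of $\nu\ge3$ bits, read as an integer in $[0,2^\nu)$. Initially the low $v$ bits hold $s$ and the others are zero. Allow two operations. One is the cyclic shift, which sends $u$ to $2u$ if $u<2^{\nu-1}$ and to $2u-2^\nu+1$ otherwise. The other replaces the three leading bits by any function of them. Together these can swap any two adjacent bits, and hence apply any gate to any wires. So an explicit sequence of polynomially many operations, say $M$, leaves $\Phi(s)$ in the leading bit.

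Each operation is affine, with slope $1$ or $2$, on each of at most eight blocks of consecutive integers. Interpolate the $t$th operation linearly between integers, and extend it by constants beyond the ends. This gives a function $g_t$ with at most seventeen pieces and integer slopes bounded by $2^\nu$.

Put $\mu=2^{-(\nu+1)M-2}$, and apply $F_{g_1,\mu},\dots,F_{g_M,\mu}$ to $(s,0)$. Let $E_t$ be the distance between the first coordinate after $t$ steps and the correct word. As long as the earlier errors are at most one, the second coordinate is at most $2^\nu$ in absolute value, so $E_{t+1}\le2^\nu(E_t+\mu)$. By induction, $E_t\le\mu2^{(\nu+1)t}\le\frac14$. After a final translation by $\frac12-2^{\nu-1}$, the first coordinate is therefore positive if $\Phi(s)=1$ and negative otherwise. By Lemma \ref{lem:maps}, the whole map has polynomial cost, and Lemma \ref{lem:assemble} with $\bar s=2^v$ gives the market.

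The construction does not require evaluating $\Phi$. The factorizations in Lemma \ref{lem:maps} are explicit and have polynomial bit length. In Lemma \ref{lem:assemble}, a sufficiently large number of the form $2^{\mathrm{poly}}$ bounds all intermediate points, and so serves for the negative offsets. Another such number serves for $\Lambda$. The remaining quantities are prefix products of homotheties and of the ratios $\rho_\ell/(3+\rho_\ell)$. All of this can be done in NC.

Circuit evaluation is P-complete (Ladner 1975), and circuit satisfiability is NP-complete (Cook 1971). This gives hardness in both statements, and Lemma \ref{lem:cones} gives membership.
\end{proof}

\subsection{An upper bound for any number of groups}
From now on the masses are arbitrary. Suppose that a market has $r$ reversals. By Lemma \ref{lem:cones}, we can perturb the capacities so that the signs are preserved and there are no ties at any of $q_c^0,\dots,q_c^r$. The $r+1$ closing orders are then distinct, because if two agreed, convexity would force the same order at every capacity between them. So it suffices to count the strict closing orders that occur as $q_c$ varies.

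The obvious bound is $n!$. The following lemma improves on it. For line arrangements, a related exponential bound on monotone paths appears in Knuth (1992).

\begin{lemma}\label{lem:windows}
Let $U_0$ be a set of at most $n$ schools with fixed capacities, and let $L\ge k$ be an integer. The strict orders in which these schools close, as the other capacities vary, can be divided into
\[
\exp\bigl(O(n(k/L)\log(2L/k))\bigr)
\]
classes with the following property. All orders in a class consist of the same sets $U_1,\dots,U_M$, called \emph{windows}, in the same succession, where $|U_i|\le L$ and $M\le1+2n/L$.
\end{lemma}
\begin{proof}
At any time, the closed schools in a set $U\subseteq U_0$ form a set $\{d\in U:e_d(x)\ge q_d\}$ with $x\in\mathbb R^k$. No $k+1$ halfspaces in $\mathbb R^k$ realize all membership patterns. By Sauer's lemma (Sauer 1972), there are thus at most $\sum_{i\le k}\binom{|U|}{i}\le(e|U|/k)^k$ such sets when $|U|\ge k$.

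Starting from $U_0$, split any set $U$ with more than $L$ schools into the first $\lfloor|U|/2\rfloor$ to close and the rest, and repeat. A class is a record of these splits. The split sets with sizes in $(2^iL,2^{i+1}L]$ are disjoint, so there are at most $n/(2^iL)$ of them. Hence there are at most $2n/L$ splits, and the logarithm of the number of classes is at most
\[
\sum_{i\ge0}\frac{n}{2^iL}\,k\log\frac{e2^{i+1}L}{k}=O\Bigl(\frac{nk}L\log\frac{2L}k\Bigr).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:upper}
For all $k$ and $n\ge3$, $R_k(n)\le k^n2^{O(n)}$. In particular, $R_k(n)=2^{\Theta(n)}$ as $n\to\infty$ for every fixed $k\ge3$.
\end{theorem}
\begin{proof}
Apply Lemma \ref{lem:windows} with $L=k$ to the schools other than $c$. There are $2^{O(n)}$ classes, at most $\prod_i|U_i|!\le k^n$ orders in each, and $n$ positions for $c$. The lower bound follows from Theorem \ref{thm:lower}, since a group can be split into identical subgroups.
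\end{proof}

\subsection{An upper bound for three similar groups}\label{sec:similar}
It remains to show that the factor $\delta^2$ in Theorem \ref{thm:lower} is nearly optimal. The reason is that each closing distorts the position of the path by only $O(\delta^2)$. A window of about $\delta^{-2}$ schools is therefore too short to fold a curve back on itself.

Consider a $\delta$-similar market with three groups. Write $x=h\one+y$, where $h=\sum_jm_jx_j$. The vector $y$ lies in the plane $E'=\{y:\sum_jm_jy_j=0\}$, which I give the maximum norm. With $\bar\gamma_d=\sum_jm_j\gamma_{jd}$,
\begin{equation}\label{eq:height}
e_d(x)=\bar\gamma_d\bigl(h+\varphi_d(y)\bigr),\qquad
\varphi_d(y)=\sum_jm_j\Bigl(\frac{\gamma_{jd}}{\bar\gamma_d}-1\Bigr)y_j,\qquad\|\varphi_d\|\le\delta .
\end{equation}
The $V_j$ are within a factor of $1+\delta$ of one another, so $\|dy/dh\|\le\delta$ along the filling path.

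\begin{definition}
A \emph{window system} consists of at most $L$ planes $h+\varphi_d(y)=h_d$ with $\|\varphi_d\|\le\delta$, and a vector $w_S\in E'$ of norm at most $\delta$ for each set $S$ of these planes. Its trajectories are defined for all real $h$ by $dy/dh=w_S$, where $S$ is the set of planes already crossed.
\end{definition}
For $\delta<1$, a trajectory crosses each plane exactly once, and exactly one trajectory passes through each point. It begins and ends in straight lines, with directions that are the same for all trajectories. The next proof uses a halving recurrence like the one in Gusfield's (1980) bound for parametric shortest paths.

\begin{lemma}\label{lem:quasi}
Let $\delta\le1/7$ and $L=\lfloor1/(15\delta^2)\rfloor$. Suppose that the incoming line of a trajectory in a window system depends affinely on a parameter $s$ in an interval. The interval can be cut at $L^{O(\log L)}$ points so that on each remaining open interval, the order of the crossings, including ties, is constant and the outgoing line depends affinely on $s$.
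\end{lemma}
\begin{proof}
Let $\Sigma_l$ be the graph over $E'$ of the $l$th smallest of the functions $h_d-\varphi_d(y)$. A trajectory meets $\Sigma_l$ once, at its $l$th crossing. Identify each $\Sigma_l$ with $E'$ through $y$, and let $f_{l,i}$ be the homeomorphism that follows trajectories from $\Sigma_l$ to $\Sigma_i$. The \emph{label} of a point is the vector of signs of the numbers $h+\varphi_d(y)-h_d$.

Moving from plane $d$ to plane $d'$ with slope $w$ is an affine map of $y$. Its linear part is $(I+w\varphi_{d'})^{-1}(I+w\varphi_d)$, which is within $2\delta^2/(1-\delta^2)\le3\delta^2$ of the identity. The same holds for the backward motion. A product of at most $L$ such matrices is within $e^{1/5}-1<\frac14$ of the identity.

Let $N(D)$ be the largest number of cuts needed for the following task. Given levels $l,l'$ with $|l-l'|\le D$ and an affine curve $y(s)$ on an interval, make the label of $f_{l,i}(y(s))$ constant on each remaining open interval, for every $i$ from $l$ to $l'$. On such an interval, $f_{l,i}(y(s))$ is affine in $s$, and its derivative differs from $\dot y$ by at most $\|\dot y\|/4$.

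First, $N(1)=O(L^4)$. The label at level $l$ is determined by the order of at most $L$ affine functions of $s$, so $L^2$ cuts make it constant. On each resulting interval, the heights at which the departing ray meets the planes are affine in $s$. Their order determines the adjacent label.

Now let $D\ge2$. Choose a level $l^*$ midway between $l$ and $l'$, and write $N^*=N(\lceil D/2\rceil)$. We may assume that $\|\dot y\|=1$. With $N^*$ cuts, the labels from $l$ to $l^*$ become constant, and $P(s)=f_{l,l^*}(y(s))$ is a polygonal curve with corners only at those cuts.

Fix a level $i$ from $l^*$ to $l'$ and two nonparallel planes. Let $z(s')$, $s'\in\mathbb R$, parameterize the projection to $E'$ of their line of intersection, with $\|\dot z\|=1$. Regard $z(s')$ as a curve in $\Sigma_i$. After $N^*$ cuts, its label is constant on each open piece, and $Q(s')=f_{i,l^*}(z(s'))$ is affine there.

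There is a linear functional $\psi$ with $\|\psi\|\le1$ and $|\psi(\dot y)|,|\psi(\dot z)|\ge\frac13$. Indeed, take functionals of norm one that equal $1$ at $\dot y$ and at $\dot z$, respectively. If neither works, their average does. Since $\frac13>\frac14$, the functional $\psi$ is strictly monotone along both $P$ and $Q$.

Cut $P$ at its own cuts and wherever $\psi$ takes its value at a cut of $Q$. This makes at most $2N^*+1$ open pieces. Each either lies within one open piece of $Q$ or meets $Q$ at most once, and in the latter case we also cut at the meeting point. The level-$i$ point of the trajectory lies on both chosen planes exactly when $P(s)=Q(s')$ for some $s'$ whose label vanishes at those planes. So after at most $4N^*+1$ cuts, this property is constant on each open interval.

Repeat this for the at most $L^3$ choices of a level and two planes. On each resulting interval, the label at every level $i$ is locally constant, and hence constant. To see this, note that nonzero signs persist by continuity. If the point lies on two or more distinct planes, its zeros persist by construction. If it lies on just one, that zero persists because a point of $\Sigma_i$ must lie on some plane. We conclude that
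\[
N(D)\le N^*+L^3(4N^*+1),
\]
and so $N(L)=L^{O(\log L)}$.

Finally, $L^2$ cuts make the first crossing point an affine function of $s$. Apply the bound on $N(L)$ to each piece. Constant labels at all levels give a constant order of crossings and an affine outgoing line.
\end{proof}

\begin{theorem}\label{thm:similar}
For $0<\delta\le1$ and $n\ge\max\{3,\delta^{-2}\}$,
\[
R_3(n,\delta)\le2^{O(\delta^2n\log^2(2/\delta))}.
\]
For $\delta\le n^{-1/2}$, we have $R_3(n,\delta)\le n^{O(\log n)}$.
\end{theorem}
\begin{proof}
For $\delta>1/7$, the first bound follows from Theorem \ref{thm:upper}. Otherwise take $L$ as in Lemma \ref{lem:quasi}, so that $L\ge3$ and $L=\Theta(\delta^{-2})$. We count strict closing orders as $q_c$ varies.

Fix the position of $c$ in the order, for which there are $n$ choices. The path before $c$ closes does not depend on $q_c$. So this position determines the earlier schools and their order, and the closing point of $c$ is an affine function of $q_c$. Apply Lemma \ref{lem:windows} to the later schools. This gives $\exp(O((n/L)\log L))$ classes.

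Fix a class, with windows $U_1,\dots,U_M$. Form a window system from the planes of $U_i$. Its vector $w_S$ is the slope of the filling path when the open schools are $(U_i\setminus S)\cup U_{i+1}\cup\dots\cup U_M$, or zero if this set is empty. Let the incoming line of the first system pass through the closing point of $c$, and let each system's outgoing line be the next one's incoming line. This defines a sequence of crossings for every real value of $q_c$. Whenever the true order belongs to the class, it is that sequence.

Apply Lemma \ref{lem:quasi} to the systems in turn. Each multiplies the number of parameter pieces, counting both intervals and points, by at most $L^{O(\log L)}$. Thus the class contains $\exp(O((1+n/L)\log^2L))$ orders. Multiplying by the number of classes and by $n$ proves the first bound, because $\delta^2n\ge1$ and $\log n\le\delta^2n+2\log(1/\delta)$.

The second bound follows by taking $\delta=n^{-1/2}$ in the first, since $R_3(n,\delta)$ is nondecreasing in $\delta$.
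\end{proof}

\section{Discussion}
Kapur's sorting theorem has a weakened counterpart for two groups. A third school can then reverse a pair, but at most $n-2$ times, and the equilibrium can still be computed in polylogarithmic parallel time. With three groups, no shallow exact formula exists (Corollary \ref{cor:depth}), and no NC algorithm exists unless $\mathrm{NC}=\mathrm P$ (Theorem \ref{thm:hard}). These conclusions hold under every fixed bound on the difference in tastes. Theorems \ref{thm:lower} and \ref{thm:similar} also locate the transition when $\delta$ shrinks with the size of the market. The number of reversals is at most quasipolynomial for $\delta\le n^{-1/2}$, and can be $2^{n^{\Omega(1)}}$ for $\delta\ge n^{-1/2+\alpha}$ with any fixed $0<\alpha\le\frac12$.

The lower bounds are about exact cutoffs. Cutoffs lie in $[0,1]$ and, by the usual comparative statics of stable matching, do not increase when a capacity grows. Exponentially many reversals in capacity must therefore involve exponentially small gaps. The examples also use weights that span an exponential range across schools. Nothing here rules out fast approximation.

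In fact, Kapur's ratios remain a good approximate guide for similar groups. The bounds in \eqref{eq:height} hold for any $k$, and $\|y\|\le\delta h$ on the filling path. Hence $e_d(x)/(\bar\gamma_dh)$ lies in $[1-\delta^2,1+\delta^2]$. For $\delta<1$, it follows that $a$ closes before $b$ whenever
\[
\frac{\bar\gamma_a}{q_a}>\frac{1+\delta^2}{1-\delta^2}\cdot\frac{\bar\gamma_b}{q_b}.
\]
All of the reversals described above take place among schools whose ratios are too close for this test to separate.

\subsection{Future directions}
Three questions remain open. The first is whether the factor $\log^2(2/\delta)$ in Theorem \ref{thm:similar} can be removed. The second is whether the base of the exponential in Theorem \ref{thm:upper} must grow with $k$, since my lower bound does not improve beyond three groups. The third is whether exponentially many reversals are possible when all weights lie within a polynomial range. A negative answer to the last would identify a broad class of mixed logit markets whose exact comparative statics remain manageable.

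\section{References}
\begin{list}{}{\setlength{\leftmargin}{2em}\setlength{\itemindent}{-2em}\setlength{\itemsep}{2pt}}
\item Allman, Maxwell, Itai Ashlagi, and Afshin Nikzad. 2023. ``On Rank Dominance of Tie-Breaking Rules.'' \emph{Theoretical Economics} 18: 707--748.
\item Asarin, Eugene, Oded Maler, and Amir Pnueli. 1995. ``Reachability Analysis of Dynamical Systems Having Piecewise-Constant Derivatives.'' \emph{Theoretical Computer Science} 138: 35--65.
\item Azevedo, Eduardo M., and Jacob D. Leshno. 2016. ``A Supply and Demand Framework for Two-Sided Matching Markets.'' \emph{Journal of Political Economy} 124: 1235--1268.
\item Bogomolnaia, Anna, and Herv\'e Moulin. 2001. ``A New Solution to the Random Assignment Problem.'' \emph{Journal of Economic Theory} 100: 295--328.
\item Che, Yeon-Koo, and Fuhito Kojima. 2010. ``Asymptotic Equivalence of Probabilistic Serial and Random Priority Mechanisms.'' \emph{Econometrica} 78: 1625--1672.
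\item Cheriyan, Joseph, and S. N. Maheshwari. 1989. ``The Parallel Complexity of Finding a Blocking Flow in a 3-Layer Network.'' \emph{Information Processing Letters} 31: 157--161.
\item Cook, Stephen A. 1971. ``The Complexity of Theorem-Proving Procedures.'' In \emph{Proceedings of the Third ACM Symposium on Theory of Computing}, 151--158.
\item Gusfield, Daniel. 1980. ``Sensitivity Analysis for Combinatorial Optimization.'' PhD diss., University of California, Berkeley.
\item Kapur, Max. 2021. ``Characterizing Nonatomic Admissions Markets.'' arXiv:2107.01340.
\item Knuth, Donald E. 1992. \emph{Axioms and Hulls}. Lecture Notes in Computer Science 606. Springer.
\item Koiran, Pascal, Michel Cosnard, and Max Garzon. 1994. ``Computability with Low-Dimensional Dynamical Systems.'' \emph{Theoretical Computer Science} 132: 113--128.
\item Ladner, Richard E. 1975. ``The Circuit Value Problem Is Log Space Complete for P.'' \emph{SIGACT News} 7 (1): 18--20.
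\item Lozi, Ren\'e. 1978. ``Un attracteur \'etrange (?) du type attracteur de H\'enon.'' \emph{Journal de Physique Colloques} 39 (C5): 9--10.
\item Mairal, Julien, and Bin Yu. 2012. ``Complexity Analysis of the Lasso Regularization Path.'' In \emph{Proceedings of the 29th International Conference on Machine Learning}.
\item Mayr, Ernst W., and Ashok Subramanian. 1992. ``The Complexity of Circuit Value and Network Stability.'' \emph{Journal of Computer and System Sciences} 44: 302--323.
\item Mulmuley, Ketan. 1999. ``Lower Bounds in a Parallel Model without Bit Operations.'' \emph{SIAM Journal on Computing} 28: 1460--1509.
\item Sauer, Norbert. 1972. ``On the Density of Families of Sets.'' \emph{Journal of Combinatorial Theory, Series A} 13: 145--147.
\item Zadeh, Norman. 1973. ``A Bad Network Problem for the Simplex Method and Other Minimum Cost Flow Algorithms.'' \emph{Mathematical Programming} 5: 255--266.
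\end{list}

\end{document}
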